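\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{clr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\BR}{\mathbb R}
\newcommand{\Proj}{\mathbb P_{\cU_{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Differentiability of the Value Function of Semilinear Parabolic Stabilization Problems near the Origin of $L^2(\Omega)$:\\ Critical Growth and the Critical Dimension Twelve}
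\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Infinite horizon stabilization problems with quadratic cost for semilinear parabolic equations are analyzed for small initial data in $L^2(\Omega)$, $\Omega\subset\BR^d$. The derivative of the nonlinearity satisfies a Lipschitz type bound which admits the critical growth $|y|^{1+4/d}$. The linear part is stabilizable under norm or box constraints, or it is stable and the control set is any closed convex set containing zero. For $d\ge5$ it is assumed to smooth like the heat semigroup. For $d\le 12$ and every bounded control operator it is proved that the optimal control is unique, and that the value function is a classical solution of the Hamilton-Jacobi-Bellman equation of class $C^{1,\theta}$, with $\theta=\min\{1,8/d\}$. For $d\ge13$ the same holds if the control operator maps into $L^{4d/(d+12)}(\Omega)$. Examples show that neither exponent can be improved. In particular, differentiability near the origin can fail in each dimension $d\ge13$.
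\end{abstract}

\section{Introduction.}

Optimal feedback laws are built from the gradient of the value function, and so it matters under which conditions this gradient exists and is continuous. We study this question for the value function $\V$ of the problem of stabilizing
\[
y_t=\A y+f(y)+Bu,\qquad y(0)=y_0\in L^2(\Omega),\qquad \Omega\subset\BR^d,
\]
with a quadratic cost on an infinite horizon and with constrained controls. Initial data which are small in $L^2(\Omega)$ can be arbitrarily large pointwise. Hence the behavior of $f$ at infinity and the dimension $d$ play a role even in a small neighborhood of the steady state.

Our starting point is the work of Kunisch and Priyasad \cite{KP1}. They proved that, under a norm constraint on the controls, the local value function is $C^1$ near the origin of $L^2(\Omega)$. Under an additional regularity assumption on the optimal state they derived the Hamilton-Jacobi-Bellman (HJB) equation. They require that $f$ induces a $C^2$ map from the parabolic energy space to $L^2(0,\infty;H^{-1}(\Omega))$. This is verified in \cite{KP1} for quadratic $f$ if $d\le4$, for cubic $f$ if $d=1$, and for a class of functions with bounded second derivative if $d\le2$. For $d\ge5$ it excludes every nonlinear $f$, see Remark \ref{rmk:KP}.

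Here we determine how far this theorem extends. We use a pointwise condition on $f'$ which allows $f$ to grow like $|y|^{1+4/d}$, with either sign. For $d\ge5$ we also use the usual smoothing estimates for $e^{\A t}$. The control set can be a ball or a box around zero if $(\A,B)$ is stabilizable, and any closed convex set containing zero if $\A$ is stable. For small initial data the results are as follows.
\begin{itemize}
\item If $d\le12$, then for every bounded control operator the global minimizer is unique. The global value function is of class $C^{1,1}$ for $d\le8$, and of class $C^{1,8/d}$ for $d>8$. The HJB equation holds with no further assumption.
\item If $d\ge13$, the same is true provided that $B$ maps into $L^{4d/(d+12)}(\Omega)$.
\item The exponents $8/d$ and $4d/(d+12)$ are optimal. This is shown for the Laplacian on a sufficiently small ball, a scalar control, and \emph{every} nonlinear $f\in C^2(\BR)$ with $f(0)=f'(0)=0$ and $f',f''$ bounded. For $d\ge13$ and suitable actuators in $L^2(\Omega)$, points at which $\V$ is not Fr\'echet differentiable accumulate at the origin. The same can happen in every dimension if $f'$ is only H\"older continuous.
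\end{itemize}

The thresholds can be anticipated by scaling. A datum of fixed $L^2$ norm, concentrated on a ball of radius $r$, produces an adjoint state $p$ of size $r^{2-d/2}$. The second variation of the cost contains the term $\int p f''(y)v^2$. It is of order $r^{4-d/2}$ if $v$ results from a unit change of the initial datum, and of order $r^{6-d/2}$ if $v$ results from a unit change of the control.

The proof in \cite{KP1} linearizes the optimality system and applies an implicit function theorem for generalized equations. This needs the second derivative of the substitution operator, which is not available in our setting. We work with an exact expansion of the cost instead. That a small $L^q$ norm of the adjoint state in such an expansion implies global optimality is an idea of Ahmad Ali, Deckelnick and Hinze \cite{ADH}, who treated elliptic equations. We combine it with a splitting of the state increment into two parts of different integrability. For existence of solutions and for the energy estimate of the adjoint state we adapt the arguments of \cite{BKP2,KP1}.

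Let us relate these results to other work. Smoothness of the value function near a steady state was obtained in \cite{BKP1,BKP2} for bilinear systems and for the two-dimensional Navier-Stokes equations, without constraints. In \cite{KP2} more nonlinearities are admitted than in \cite{KP1}, at the price of replacing $L^2(\Omega)$ by $H^1(\Omega)$. Casas, Kunisch and Tr\"oltzsch \cite{CKT} consider infinite horizon tracking problems. They prove differentiability of a local value function around a nominal datum at which a second order sufficient condition is assumed. Dom\'inguez Corella, Jork and Volkwein \cite{DJV} obtain differentiability in $L^2(\Omega)$ along an optimal trajectory for finite horizon problems without control cost. They assume $d\le3$, bounded $f'$ and $f''$, and a growth condition at a unique minimizer. Concerning negative results, nonuniqueness of minimizers for suitably chosen targets was established in \cite{Pi,CH}, and symmetry is used for this purpose in \cite{Pi}. In our examples the target is zero and the data are arbitrarily small.

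The paper is arranged as follows. Section \ref{sec2} contains a differentiability criterion for an abstract parametric problem. The control problem, the assumptions and the main theorems are stated in Section \ref{sec3}. The criterion is verified in Section \ref{sec4}, the HJB equation is derived in Section \ref{sec5}, and the counterexamples are constructed in Section \ref{sec6}. Concrete equations are discussed in Section \ref{sec7}. As in \cite{KP1}, the positive results concern small initial data only. The counterexamples use control operators with a symmetry, and we do not decide, for instance, the case $B=\mathrm{Id}$ for $d\ge13$.

\section{Differentiability for an abstract optimization problem.}\label{sec2}

Let $X$ be a normed space, $P$ a real Hilbert space, and $J:X\to\BR$. For feasible sets $S(\xi)\subset X$ depending on $\xi\in P$ we consider
\begin{equation}\tag{$P_\xi$}
\V(\xi)=\inf_{x\in S(\xi)}J(x).
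\end{equation}
By $B_P(\delta)$ we denote the open ball of radius $\delta$ about the origin. Suppose that for each $\xi\in B_P(3\delta)$ a global solution $x(\xi)$ and an element $\lambda(\xi)\in P$ have been selected. We assume that there are $\theta\in(0,1]$ and $c_0,C_0>0$ such that the following holds whenever $\xi,\xi+h\in B_P(3\delta)$.
\begin{itemize}
\item[\textbf{H1}] Every global solution $x$ of $(P_{\xi+h})$ satisfies
\[
J(x)\ge J(x(\xi))+(\lambda(\xi),h)_P+c_0\norm{x-x(\xi)}_X^2-C_0\norm h_P^{1+\theta}.
\]
\item[\textbf{H2}] Some $x\in S(\xi+h)$ satisfies $J(x)\le J(x(\xi))+(\lambda(\xi),h)_P+C_0\norm h_P^{1+\theta}$.
\end{itemize}
The next result is a form of the familiar fact that a function which is both semiconvex and semiconcave is continuously differentiable, see e.g. \cite{CS}.

\begin{thm}\label{thm:abs}
Assume (H1) and (H2). For $\xi\in B_P(3\delta)$ the solution of $(P_\xi)$ is unique, and $\V$ is Fr\'echet differentiable at $\xi$ with $\V'(\xi)=\lambda(\xi)$. On $B_P(\delta)$ the maps $\V'$ and $x(\cdot)$ are H\"older continuous with exponents $\theta$ and $\frac{1+\theta}2$, respectively.
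\end{thm}

\begin{proof}
Uniqueness follows from (H1) with $h=0$. Set $D(\xi,\xi')=\V(\xi')-\V(\xi)-(\lambda(\xi),\xi'-\xi)_P$. The two hypotheses give
\[
c_0\norm{x(\xi')-x(\xi)}_X^2-C_0\norm{\xi'-\xi}_P^{1+\theta}\le D(\xi,\xi')\le C_0\norm{\xi'-\xi}_P^{1+\theta}.
\]
This proves differentiability and the assertion on $x(\cdot)$. For $\xi,\xi'\in B_P(\delta)$ and $\norm k_P=\norm{\xi'-\xi}_P$ we have $\xi'+k\in B_P(3\delta)$, and
\[
(\lambda(\xi')-\lambda(\xi),k)_P=D(\xi,\xi'+k)-D(\xi,\xi')-D(\xi',\xi'+k)\le 6C_0\norm k_P^{1+\theta}.
\]
It remains to take the supremum over $k$.
\end{proof}

\section{The value function for optimal stabilization of semilinear parabolic equations.}\label{sec3}

\subsection{Notation.}

Let $\Omega\subset\BR^d$, $d\ge1$, be a bounded Lipschitz domain, $I=(0,\infty)$ and $Q=\Omega\times I$. We put $Y=L^2(\Omega)$, $V=H^1_0(\Omega)$ and $U=L^2(I;\cU)$, with a real Hilbert space $\cU$. The norm of $L^\mu(Q)$ is denoted by $\norm\cdot_\mu$. Three exponents are used throughout:
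\[
q=2+\frac4d,\qquad \theta=\min\Big\{1,\frac8d\Big\},\qquad \sigma_d=\frac{4d}{d+12}.
\]
Note that $\sigma_d<4$, and that $\sigma_d\le2$ if and only if $d\le12$. With $q'$ the conjugate exponent of $q$, we introduce the reflexive spaces
\[
E=L^2(I;V)\cap L^q(Q),\qquad E^*=L^2(I;V^*)+L^{q'}(Q),\qquad W=\{y\in E: y_t\in E^*\},
\]
where $\norm y_W=\norm y_E+\norm{y_t}_{E^*}$. We have $V\subset L^q(\Omega)$, and the Gagliardo-Nirenberg inequality gives
\begin{equation}\label{GN}
\norm y_E\le C\big(\norm y_{L^\infty(I;Y)}+\norm y_{L^2(I;V)}\big).
\end{equation}
Elements of $W$ are continuous with values in $Y$, and $(y,z)_Y$ is absolutely continuous with derivative $\ip{y_t}z+\ip{z_t}y$ for $y,z\in W$, see \cite[Theorem II.1.8]{CV}. Consequently $y(t)\to0$ in $Y$ as $t\to\infty$, and $\sup_t\norm{y(t)}_Y\le\norm y_W$. The space $W$ contains the state space $W_\infty=\{y\in L^2(I;V):y_t\in L^2(I;V^*)\}$ of \cite{KP1}. We write $y^T$ for the function which equals $y$ for $t<T$ and vanishes for $t\ge T$. The letters $c,C$ denote positive constants depending on the data of the problem, but not on $y_0$.

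\subsection{Problem formulation and assumptions.}

Let $\alpha>0$, and let $\cU_{ad}\subset\cU$ be closed and convex with $0\in\cU_{ad}$. The projection onto this set is $\Proj$, and $U_{ad}=\{u\in U:u(t)\in\cU_{ad}\text{ a.e.}\}$. A pair $(y,u)\in W\times U_{ad}$ is called \emph{feasible} for $y_0\in Y$ if
\begin{equation}\label{state}
y_t=\A y+\F(y)+Bu\quad\text{in }E^*,\qquad y(0)=y_0,
\end{equation}
where $\F(y)=f\circ y$. We consider
\begin{equation}\tag{$\cP$}
\V(y_0)=\inf\Big\{J(y,u)=\frac12\norm y_2^2+\frac\alpha2\norm u_U^2\ :\ (y,u)\text{ is feasible for }y_0\Big\}.
\end{equation}
We call $(\bar y,\bar u,p)$ a \emph{stationary triple} for $y_0$ if $(\bar y,\bar u)$ is feasible for $y_0$, $p\in W$, and
\begin{align}
-p_t&=\A^*p+f'(\bar y)p+\bar y\quad\text{in }E^*,\label{adj}\\
(\alpha\bar u+B^*p,u-\bar u)_U&\ge0\quad\text{for all }u\in U_{ad}.\label{VI}
\end{align}
The sign of $p$ is opposite to that in \cite{KP1}.

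\subsubsection*{Assumptions A.}
\begin{itemize}
\item[\textbf{A1}] $\A\in\cL(V,V^*)$, and $\ip{(\rho-\A)v}v\ge c\norm v_V^2$ for some $\rho>0$ and all $v\in V$. Thus $\A$, with domain $\cD(\A)=\{v\in V:\A v\in Y\}$, generates an analytic semigroup on $Y$.
\item[\textbf{A2}] $B\in\cL(\cU,Y)$, the semigroup $e^{(\A-BK)t}$ is exponentially stable for some $K\in\cL(Y,\cU)$, and one of the following holds:
\begin{itemize}
\item[(a)] $K=0$;
\item[(b)] $0$ is an interior point of $\cU_{ad}$;
\item[(c)] $\cU=L^2(\omega)$ with $\omega\subset\Omega$ measurable, and $\cU_{ad}=\{u:u_a\le u\le u_b\}$ with real valued measurable functions $u_a<0<u_b$.
\end{itemize}
\item[\textbf{A3}] $f\in C^1(\BR)$, $f(0)=f'(0)=0$, and for some $L$ and all $s_1,s_2\in\BR$
\[
|f'(s_1)-f'(s_2)|\le
\begin{cases}
L(1+|s_1|+|s_2|)^{\frac4d-1}|s_1-s_2|&\text{if }d\le4,\\
L\min\{|s_1-s_2|,|s_1-s_2|^{\frac4d}\}&\text{if }d\ge5.
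\end{cases}
\]
\item[\textbf{A4}] If $d\ge5$ and $f\not\equiv0$, then, with $\rho$ chosen large enough,
\[
\norm{e^{(\A-\rho)t}}_{\cL(L^\mu(\Omega),L^\nu(\Omega))}\le Ce^{-t}t^{-\frac d2(\frac1\mu-\frac1\nu)}\quad\text{for }t>0,\ 1\le\mu\le\nu\le\infty.
\]
\item[\textbf{A5}] If $d\ge13$ and $f\not\equiv0$, then $B\in\cL(\cU,L^{\sigma_d}(\Omega))$.
\end{itemize}
By Gaussian heat kernel bounds, (A4) holds for uniformly elliptic operators in divergence form with real, bounded, measurable coefficients and Dirichlet conditions, see \cite[Chapter 6]{Ou}.

\subsection{Main Theorems.}

The derivative $\V'(y_0)$ is identified with an element of $Y$.

\begin{thm}\label{thm:main}
Let assumptions (A) hold. Then there exist $\delta,\eps,C>0$ with the following properties.
\begin{itemize}
\item[(i)] For each $y_0\in B_Y(\delta)$ problem $(\cP)$ has exactly one global solution $(\bar y,\bar u)$, and it belongs to a stationary triple $(\bar y,\bar u,p)$. No other pair with $\norm y_W+\norm u_U\le\eps$ is a local solution or belongs to a stationary triple for $y_0$.
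\item[(ii)] $\V$ is Fr\'echet differentiable on $B_Y(\delta)$, with $\V'(y_0)=p(0)$ and
\[
\norm{\V'(y_0)-\V'(\tilde y_0)}_Y\le C\norm{y_0-\tilde y_0}_Y^{\theta}\quad\text{for all }y_0,\tilde y_0\in B_Y(\delta).
\]
\item[(iii)] The map $y_0\mapsto(\bar y,\bar u)\in W\times U$ is H\"older continuous on $B_Y(\delta)$ with exponent $\frac{1+\theta}2$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:HJB}
Let assumptions (A) hold and let $\delta$ be sufficiently small. For every $y_0\in B_Y(\delta)\cap\cD(\A)$ we have $f(y_0)\in Y$ and
\begin{equation}\label{HJB}
(\V'(y_0),\A y_0+f(y_0))_Y+\frac12\norm{y_0}_Y^2+\min_{u\in\cU_{ad}}\Big\{\frac\alpha2\norm u_\cU^2+(B^*\V'(y_0),u)_\cU\Big\}=0.
\end{equation}
For every $y_0\in B_Y(\delta)$ the function $\V$ is differentiable along the optimal trajectory, and
\begin{equation}\label{feedback}
\bar u(t)=\Proj\Big(-\frac1\alpha B^*\V'(\bar y(t))\Big)\quad\text{for all }t\ge0.
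\end{equation}
\end{thm}

The third theorem shows that Theorem \ref{thm:main} is sharp. The words even and odd refer to the reflection $x_1\mapsto-x_1$.

\begin{thm}\label{thm:sharp}
Let $\Omega$ be a ball centered at the origin, with first Dirichlet eigenvalue $\lambda_1$. Let $\A=\Delta$, $\cU=\BR$, $\cU_{ad}=[-1,1]$, and $Bu=ub$ with an odd function $b\in Y$. Let $f\in C^1(\BR)$, $f\not\equiv0$, satisfy $f(0)=f'(0)=0$ and $\sup|f'|<\lambda_1$.
\begin{itemize}
\item[(i)] Let $f''$ be bounded and continuous, $d\ge13$, and $2\le\sigma<\sigma_d$. Then for all $b$ in a dense $G_\delta$ subset of the odd functions in $L^\sigma(\Omega)$, every neighborhood of $0$ in $Y$ contains a point at which $\V$ is not Fr\'echet differentiable.
\item[(ii)] Let $f''$ be bounded and continuous, $d\ge9$, and $b\in L^\infty(\Omega)$. Then on no neighborhood of $0$ is $\V'$ H\"older continuous with an exponent larger than $8/d$.
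\item[(iii)] Let $d\ge1$, $b\neq0$, and let $f$ be convex with $f(s)=|s|^m$ near $s=0$, where $1<m<2$. Then every neighborhood of $0$ contains a point at which $\V$ is not Fr\'echet differentiable.
\end{itemize}
\end{thm}

In (i) the assumptions (A1)--(A4) are satisfied, and in (ii) all of (A1)--(A5) are.

\begin{rmk}\label{rmk:KP}
The setting of \cite{KP1} is contained in ours. There (A1), (A2)(b) and $f(0)=f'(0)=0$ are used, and $\F:W_\infty\to L^2(I;V^*)$ is assumed to be $C^2$, with $\F''$ bounded on bounded sets. To see what this means for $f$, take $0\le\phi\in C_c^\infty(\BR^d\times I)$, $\phi\ne0$. Let $\zeta$ be the $x_1$-derivative of a test function, with $\zeta=1$ on the support of $\phi$. For $x_0\in\Omega$ and $r\le r_0$, with $r_0$ small, set $\zeta_r(x,t)=\zeta(\frac{x-x_0}r,\frac t{r^2})$, and define $\phi_r$ likewise. Then
\[
\norm{\zeta_r}_{W_\infty}+\norm{\phi_r}_{L^2(I;V)}\le Cr^{d/2},\qquad \ip{\F(s\zeta_r)}{\phi_r}=c\,r^{d+2}f(s).
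\]
Hence $f\in C^2(\BR)$, and $|f''(s)|\le Cr^{d/2-2}$ whenever $|s|r^{d/2}\le1$. For $d\ge5$ we let $r\to0$ and find $f\equiv0$. For $d\le4$ the choice $r=r_0(1+|s|)^{-2/d}$ gives (A3).

Moreover, under these hypotheses the equation $y_t=(\A-\rho)y+\F(y)+\rho\bar y+B\bar u$, $y(0)=y_0$, has a small solution in $W_\infty$ by \cite[Section 4.1]{KP1}. It equals $\bar y$ by Lemma \ref{lem:solve} below. So the two state spaces lead to the same value function near the origin.
\end{rmk}

\section{Proof of Theorem \ref{thm:main}.}\label{sec4}

\subsection{Well-posedness of problem $(\cP)$ and optimality conditions.}

Only (A1)--(A3) are used in this subsection. We set $\gamma=\min\{1,4/d\}$.

\begin{lemma}\label{lem:F}
The map $\F:E\to E^*$ is of class $C^1$, with $\F'(y)v=f'(y)v$. On bounded subsets of $E$,
\[
\norm{\F'(y_1)-\F'(y_2)}_{\cL(E,E^*)}\le C\norm{y_1-y_2}_E^\gamma .
\]
If $d\ge5$, then also $\norm{f'(y)}_{(d+2)/2}\le L\norm y_q^{4/d}$.
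\end{lemma}

\begin{proof}
For $d\ge5$, (A3) gives $\norm{f'(y_1)-f'(y_2)}_{(d+2)/2}\le L\norm{y_1-y_2}_q^{4/d}$, and we apply H\"older's inequality with $\frac2{d+2}+\frac2q=1$. For $d\le4$ we have $q\ge3$, hence $E\subset L^3(Q)$, and
\begin{multline*}
\int_Q|f'(y_1)-f'(y_2)||v||\phi|\le C\norm{y_1-y_2}_3\norm v_3\norm\phi_3\\
+C(\norm{y_1}_q+\norm{y_2}_q)^{q-3}\norm{y_1-y_2}_q\norm v_q\norm\phi_q .
\end{multline*}
In both cases the claims now follow from $f(y+v)-f(y)=\int_0^1f'(y+sv)v\,ds$.
\end{proof}

The control set need not have interior points. We therefore modify the stabilizing feedback so that it can be added to a small admissible control.

\begin{lemma}\label{lem:K}
The operator $K$ in (A2) can be chosen with the following property. For each $\eps>0$ there are $\eta>0$ and a continuous map $u\mapsto K_u\in\cL(Y,\cU)$ on $\{u\in\cU_{ad}:\norm u_\cU\le\eta\}$ such that
\[
\norm{K_u-K}\le\eps,\qquad u\pm K_uz\in\cU_{ad}\quad\text{whenever }\norm z_Y\le\eta .
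\]
\end{lemma}

\begin{proof}
In cases (a) and (b) take $K_u=K$. Consider (c). Since $\A$ has compact resolvent and generates an analytic semigroup, it suffices to stabilize its finite dimensional unstable part, see \cite{Tr}. So $K$ can be taken of finite rank. Then $|Kz|\le k\norm z_Y$ a.e. in $\omega$, for some $k\in L^2(\omega)$ with $k\ge1$. Put
\[
m_u=\min\{u-u_a,u_b-u\},\qquad K_uz=\min\Big\{1,\frac{m_u}{\eta k}\Big\}Kz .
\]
Then $|K_uz|\le m_u$ for $\norm z_Y\le\eta$, and $\norm{K_u-K_{\tilde u}}\le\eta^{-1}\norm{u-\tilde u}_\cU$. Further $\norm{K_u-K}\le\norm{(k-m_u/\eta)^+}_{L^2(\omega)}$. If $\eta_n\to0$ and $\norm{u_n}_\cU\le\eta_n$, then $m_{u_n}\to m_0>0$ a.e. along a subsequence, and the last norm tends to zero by dominated convergence. Thus it is at most $\eps$, uniformly in $u$, if $\eta$ is small.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $\A_s=\A-\rho$ or $\A_s=\A-BK$. There exists $M>0$ such that the following holds. Let $0<R_0\le\infty$, and let $G:\{z\in E:\norm z_E\le R_0\}\to E^*$ be Lipschitz continuous with constant $1/M$ and $G(0)=0$. If $M(\norm{z_0}_Y+\norm g_{E^*})\le R_0$, then
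\[
z_t=\A_sz+G(z)+g,\qquad z(0)=z_0,
\]
has a unique solution $z\in W$ with $\norm z_E\le R_0$. It satisfies $\norm z_W\le M(\norm{z_0}_Y+\norm g_{E^*})$.
\end{lemma}

\begin{proof}
By the contraction principle it suffices to treat $G=0$, with the constant $M/2$. In this case uniqueness is classical, since the difference of two solutions lies in $W_\infty$.

Let $\A_s=\A-\rho$. For $g\in L^2(I;V^*)$ there is a solution in $W_\infty$. The energy identity and \eqref{GN} give $\norm z_E^2\le C(\norm{z_0}_Y^2+\norm g_{E^*}\norm z_E)$, and the equation then bounds $z_t$. The result extends to $g\in E^*$ by density.

Now let $\A_s=\A-BK$, and let $z^1$ be the solution just obtained. We add to it the solution of $z^2_t=(\A-BK)z^2+(\rho-BK)z^1$, $z^2(0)=0$. Exponential stability gives $\norm{z^2}_2\le C\norm{z^1}_2$. The first case, with right hand side $(\rho-BK)(z^1+z^2)$, then yields $\norm{z^2}_W\le C\norm{z^1}_2$.
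\end{proof}

We now fix $\eps$, and with it $\eta$ and $K_u$, in Lemma \ref{lem:K}. We choose it so small that $z\mapsto B(K-K_{u(\cdot)})z$ has norm at most $1/(2M)$ in $\cL(E,E^*)$, for every continuous admissible $u$ with $\sup_t\norm{u(t)}_\cU\le\eta$. We also fix $R_1>0$ such that $\norm{\F'(y)}\le1/(2M)$ for $\norm y_E\le2R_1$.

\begin{clr}\label{clr:comp}
There is $\eps_1>0$ with the following property. Let $(\bar y,\bar u)$ be feasible for $y_0$, with $\bar u$ continuous, and let $\norm{\bar y}_E$, $\sup_t\norm{\bar u(t)}_\cU$ and $\norm h_Y$ be at most $\eps_1$. Then there is a pair $(\bar y+v,\bar u+w)$, feasible for $y_0+h$, such that
\[
\bar u-w\in U_{ad},\qquad\norm v_W+\norm w_U\le C\norm h_Y .
\]
\end{clr}

\begin{proof}
Apply Lemma \ref{lem:solve} with $\A_s=\A-BK$, $R_0=R_1$, $z_0=h$, $g=0$, and
\[
G(v)=\F(\bar y+v)-\F(\bar y)+B(K-K_{\bar u})v .
\]
Set $w(t)=-K_{\bar u(t)}v(t)$. For small $\eps_1$ we have $\sup_t\norm{v(t)}_Y\le\eta$, and hence $\bar u\pm w\in U_{ad}$.
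\end{proof}

\begin{lemma}\label{lem:exist}
There is $\delta_1>0$ such that $(\cP)$ has a global solution for each $y_0\in B_Y(\delta_1)$. Every global solution satisfies $\norm{\bar y}_W+\norm{\bar u}_U\le C\norm{y_0}_Y$.
\end{lemma}

\begin{proof}
Corollary \ref{clr:comp}, applied to the pair $(0,0)$, provides a feasible pair with $J\le C\norm{y_0}_Y^2$. Let $(y,u)$ be any feasible pair with this bound. The function $m(T)=\norm{y^T}_E$ is continuous and $m(0)=0$. The energy identity on $(0,T)$, together with \eqref{GN} and Lemma \ref{lem:F}, shows that as long as $m(T)\le1$
\[
m(T)^2\le C\big(\norm{y_0}_Y^2+J(y,u)+\norm{\F(y^T)}_{E^*}m(T)\big)\le C\norm{y_0}_Y^2+Cm(T)^{2+\gamma}.
\]
For small $\delta_1$, continuity forces $m(T)\le C\norm{y_0}_Y$ for all $T$. By \eqref{state} we obtain $\norm y_W\le C\norm{y_0}_Y$.

Thus there is a minimizing sequence $(y_n,u_n)$ which converges weakly in $W\times U$ to some $(\bar y,\bar u)\in W\times U_{ad}$. For each $T$, the derivatives $\partial_ty_n$ are bounded in $L^{q'}(0,T;V^*)$. By the Aubin-Lions lemma we may assume that $y_n\to\bar y$ a.e. in $Q$. Since $|f(s)|\le C(1+|s|^{q-1})$, the functions $f(y_n)$ are bounded in $L^{q'}(\Omega\times(0,T))$, and so they converge weakly to $f(\bar y)$ in this space. Hence $(\bar y,\bar u)$ is feasible. It is optimal by weak lower semicontinuity of $J$.
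\end{proof}

\begin{prop}\label{prop:adj}
There is $\eps_2>0$ such that the following holds for each feasible pair $(\bar y,\bar u)$ with $N:=\norm{\bar y}_W+\norm{\bar u}_U\le\eps_2$. If $(\bar y,\bar u)$ is a local solution, then it belongs to a stationary triple. For every stationary triple $(\bar y,\bar u,p)$ the control $\bar u$ is continuous, and
\begin{equation}\label{pbound}
\bar u(t)=\Proj\Big(-\frac1\alpha B^*p(t)\Big),\qquad \norm p_W+\sup_t\norm{\bar u(t)}_\cU\le CN .
\end{equation}
\end{prop}

\begin{proof}
Let $K_0$ be the operator $K_u$ for $u=0$. For $\norm g_{E^*}+\norm{z_0}_Y\le\eps_2$, Lemma \ref{lem:solve} provides a solution of
\[
z_t=(\A-BK_0)z+f'(\bar y)z-B\bar u+g,\qquad z(0)=z_0,
\]
with $\norm z_W\le C\eps_2$. If $\eps_2$ is small, then $u=-K_0z\in U_{ad}$, and
\begin{equation}\label{regpt}
z_t-\A z-f'(\bar y)z-B(u-\bar u)=g,\qquad z(0)=z_0 .
\end{equation}
Thus the derivative of the $C^1$ constraint \eqref{state} maps $W\times(U_{ad}-\bar u)$ onto a neighborhood of zero in $E^*\times Y$. Under this regular point condition a local solution admits a Lagrange multiplier, see \cite{ZK}. That is, there is $(p,p_1)\in E\times Y$ such that \eqref{VI} holds and
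\[
\int_Q\bar yz=\ip{z_t-\A z-f'(\bar y)z}p+(z(0),p_1)_Y\quad\text{for all }z\in W.
\]
Taking $z\in C_c^\infty(I;V)$ we obtain \eqref{adj}, and hence $p\in W$.

Now let $(\bar y,\bar u,p)$ be any stationary triple. We test \eqref{regpt}, for $z_0=0$, with $p$. By \eqref{adj} and \eqref{VI},
\[
\ip gp=\int_Q\bar yz-(B^*p,u-\bar u)_U\le\int_Q\bar yz+\alpha(\bar u,u-\bar u)_U\le CN\eps_2 .
\]
The supremum over $\norm g_{E^*}\le\eps_2$ gives $\norm p_E\le CN$, and \eqref{adj} bounds $p_t$. The projection formula is equivalent to \eqref{VI}. It implies the assertions on $\bar u$, since $\Proj$ is nonexpansive and fixes $0$.
\end{proof}

\subsection{Expansion of the cost and estimate of the remainder.}

Let $(\bar y,\bar u,p)$ be stationary for $y_0$, and let $(y,u)=(\bar y+v,\bar u+w)$ be feasible for $y_0+h$. With $R(\bar y,v)=f(\bar y+v)-f(\bar y)-f'(\bar y)v$ we have
\[
v_t-\A v-f'(\bar y)v=R(\bar y,v)+Bw,\qquad v(0)=h.
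\]
Testing \eqref{adj} with $v$ gives $\int_Q\bar yv=(p(0),h)_Y+(B^*p,w)_U+\int_QpR(\bar y,v)$. Therefore
\begin{equation}\label{expand}
J(y,u)-J(\bar y,\bar u)-(p(0),h)_Y=\frac12\norm v_2^2+\frac\alpha2\norm w_U^2+(\alpha\bar u+B^*p,w)_U+\int_QpR(\bar y,v).
\end{equation}
The next estimate is the central step. It is essential that $v$ and $w$ enter \eqref{rem} quadratically, even when $h$ does not.

\begin{prop}\label{prop:rem}
There is $\eps_3\in(0,\eps_2]$ such that, if $N=\norm{\bar y}_W+\norm{\bar u}_U\le\eps_3$ and $\norm y_W\le\eps_3$, then
\begin{align}
\norm v_W&\le C\big(\norm h_Y+\norm v_2+\norm w_U\big),\label{vW}\\
\Big|\int_QpR(\bar y,v)\Big|&\le CN\big(\norm h_Y^{1+\theta}+\norm v_2^2+\norm w_U^2\big).\label{rem}
\end{align}
\end{prop}

\begin{proof}
With $a=\int_0^1f'(\bar y+sv)\,ds$ we have
\begin{equation}\label{veq}
v_t=(\A-\rho)v+av+\rho v+Bw,\qquad v(0)=h .
\end{equation}
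Multiplication by $a$ has norm at most $C\eps_3^\gamma$ in $\cL(E,E^*)$. So \eqref{vW} follows from Lemma \ref{lem:solve} with $R_0=\infty$. If $d\le4$, then $\norm{R(\bar y,v)}_{E^*}\le C\norm v_E^2$ by Lemma \ref{lem:F}, and \eqref{rem} follows from \eqref{pbound} and \eqref{vW}. If $f\equiv0$ there is nothing to prove. Henceforth let $d\ge5$, $f\not\equiv0$, and
\[
q_*=\frac{2(d+2)}{d-4},\qquad \hat q=2q_*'=\frac{4(d+2)}{d+8}>2,\qquad\sigma=\max\{2,\sigma_d\}\le\hat q .
\]
By (A2) and (A5) we have $B\in\cL(\cU,L^\sigma(\Omega))$.

\medskip\noindent\underline{Step 1: (Smoothing).} Define
\[
\G g(t)=\int_0^te^{(\A-\rho)(t-\tau)}g(\tau)\,d\tau,\qquad \G^*g(t)=\int_t^\infty e^{(\A^*-\rho)(\tau-t)}g(\tau)\,d\tau .
\]
By (A4) and Young's inequality, $\G$ is bounded on $L^\nu(Q)$ for $1<\nu<\infty$. By (A4) and the Hardy-Littlewood-Sobolev inequality in time, $\G$ is bounded from $L^{\mu_0}(I;L^\mu(\Omega))$ to $L^\nu(Q)$ if $1<\mu_0<\nu<\infty$, $1\le\mu\le\nu$, and
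\[
\frac d2\Big(\frac1\mu-\frac1\nu\Big)\le1-\frac1{\mu_0}+\frac1\nu .
\]
Taking $\mu_0=\mu$, and using duality for $\G^*$, we find
\begin{equation}\label{HLS}
\G,\G^*\in\cL(L^\mu(Q),L^\nu(Q))\quad\text{if }1<\mu\le\nu<\infty,\quad\frac1\mu-\frac1\nu\le\frac2{d+2}.
\end{equation}
For $(\mu_0,\mu,\nu)=(2,\sigma,\hat q)$ the condition reads $\frac d\sigma\le1+\frac{d+2}{\hat q}=\frac{d+12}4$, that is, $\sigma\ge\sigma_d$. Hence
\begin{equation}\label{GB}
\norm{\G Bw}_{\hat q}\le C\norm w_U .
\end{equation}
Let $2\le\nu<\infty$. Since $\frac1\nu+\frac2{d+2}<1$, it follows from \eqref{HLS} and Lemma \ref{lem:F} that the operators $z\mapsto\G(az)$ and $z\mapsto\G^*(f'(\bar y)z)$ have norm at most $C_\nu\eps_3^{4/d}$ on $L^\nu(Q)$. Only finitely many exponents $\nu$, determined by $d$, occur below. We choose $\eps_3$ so that all these norms are at most $\frac12$.

Finally, \eqref{HLS} includes the pair $(\mu,\nu)=(q',q)$. By density, for $g\in L^2(Q)+L^{q'}(Q)$ the solution in $W$ of $z_t=(\A-\rho)z+g$, $z(0)=0$, is $\G g$. By duality, a solution in $W$ of $-z_t=(\A^*-\rho)z+g$ equals $\G^*g$.

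\medskip\noindent\underline{Step 2: (The adjoint state).} We have $p=\G^*(f'(\bar y)p)+\G^*(\rho p+\bar y)$. Since $\frac1q-\frac1{q_*}=\frac2{d+2}$, the last term has norm at most $CN$ in $L^q(Q)\cap L^{q_*}(Q)$. The Neumann series which represents $p$ in $L^q(Q)$ therefore converges in $L^{q_*}(Q)$ as well, and
\begin{equation}\label{pq}
\norm p_{q_*}\le CN .
\end{equation}

\noindent\underline{Step 3: (Splitting of $v$).} Let $\mathcal T$ be the inverse of $z\mapsto z-\G(az)$, given by its Neumann series. Put $\mathcal S=\rho\mathcal T\G$ and $v^0(t)=e^{(\A-\rho)t}h$. Then $\norm{v^0}_E\le C\norm h_Y$, and \eqref{veq} becomes $v=\mathcal Tv^0+\mathcal T\G Bw+\mathcal Sv$ in $L^2(Q)$. Choose $2=\nu_0<\dots<\nu_n=\hat q$ with $\frac1{\nu_j}-\frac1{\nu_{j+1}}\le\frac2{d+2}$. Iterating $n$ times we obtain $v=v_1+v_2$, where
\[
v_1=\sum_{j=0}^{n-1}\mathcal S^j\mathcal Tv^0,\qquad v_2=\sum_{j=0}^{n-1}\mathcal S^j\mathcal T\G Bw+\mathcal S^nv .
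\]
The operators $\mathcal T$ and $\mathcal S$ are bounded on $L^2(Q)$, $L^q(Q)$ and $L^{\hat q}(Q)$, and $\mathcal S$ is bounded from $L^{\nu_j}(Q)$ to $L^{\nu_{j+1}}(Q)$. With \eqref{GB} this yields
\begin{equation}\label{split}
\norm{v_1}_2+\norm{v_1}_q\le C\norm h_Y,\qquad\norm{v_2}_{\hat q}\le C(\norm w_U+\norm v_2).
\end{equation}

\noindent\underline{Step 4: (Conclusion).} Since $\frac4d\le\theta\le1$, assumption (A3) implies $|R(\bar y,v)|\le L\min\{|v|^{1+\theta},v^2\}$. From $|v|\le2\max\{|v_1|,|v_2|\}$ we get $|R(\bar y,v)|\le4L(|v_1|^{1+\theta}+v_2^2)$. Consequently
\[
\int_Q|pR(\bar y,v)|\le4L\norm p_{q_*}\Big(\norm{v_1}_{(1+\theta)q_*'}^{1+\theta}+\norm{v_2}_{\hat q}^2\Big).
\]
The exponent $(1+\theta)q_*'$ equals $\hat q\in(2,q]$ if $5\le d\le8$, and it equals $q$ if $d\ge8$. Thus \eqref{rem} follows from \eqref{pq} and \eqref{split}.
\end{proof}

\subsection{Verification of (H1) and (H2).}\label{sec:verif}

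We take $X=W\times U$, $P=Y$ and $\xi=y_0$. Fix $\eps\in(0,\eps_3]$ so small that, for $N\le\eps$, the factor $CN$ in \eqref{rem} is at most $\frac14\min\{1,\alpha\}$. Choose $\delta\le\frac13\min\{\delta_1,1\}$ such that all global solutions with data in $B_Y(3\delta)$ satisfy $\norm y_W+\norm u_U\le\eps$. Let $y_0,y_0+h\in B_Y(3\delta)$, and let $(\bar y,\bar u,p)$ be \emph{any} stationary triple for $y_0$ with $N\le\eps$. Such a triple exists by Lemma \ref{lem:exist} and Proposition \ref{prop:adj}.

Let $(y,u)=(\bar y+v,\bar u+w)$ be a global solution for $y_0+h$. From \eqref{expand}, \eqref{VI}, \eqref{rem}, and then \eqref{vW}, we obtain
\begin{align*}
J(y,u)-J(\bar y,\bar u)-(p(0),h)_Y&\ge\tfrac14\min\{1,\alpha\}\big(\norm v_2^2+\norm w_U^2\big)-C\norm h_Y^{1+\theta}\\
&\ge c\big(\norm v_W^2+\norm w_U^2\big)-C\norm h_Y^{1+\theta}.
\end{align*}
For $h=0$ the left hand side is nonpositive, so $(\bar y,\bar u)$ coincides with every global solution for $y_0$. In view of Proposition \ref{prop:adj} this proves assertion (i) of the theorem. For general $h$ the inequality is (H1), with $\lambda(y_0)=p(0)$.

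In particular $N\le C\delta$. By \eqref{pbound}, after reducing $\delta$, Corollary \ref{clr:comp} applies, and the pair which it provides satisfies $\norm{\bar y+v}_W\le\eps_3$. Both $\bar u+w$ and $\bar u-w$ are admissible, and so $(\alpha\bar u+B^*p,w)_U=0$ by \eqref{VI}. Now \eqref{expand} and \eqref{rem} give
\[
J(\bar y+v,\bar u+w)-J(\bar y,\bar u)-(p(0),h)_Y\le C\norm h_Y^{1+\theta},
\]
which is (H2). Assertions (ii) and (iii) follow from Theorem \ref{thm:abs}. \qed

\section{Proof of Theorem \ref{thm:HJB}: the HJB equation and the feedback law.}\label{sec5}

Let $y_0$ be so small that the optimal trajectory remains in the ball of Theorem \ref{thm:main}. For $\tau\ge0$ the shifted triple $(\bar y,\bar u,p)(\tau+\cdot)$ is stationary for $\bar y(\tau)$, and shifting does not increase the norms. By Section \ref{sec:verif} it is optimal, and $\V'(\bar y(\tau))=p(\tau)$. Thus \eqref{feedback} follows from \eqref{pbound}. We also obtain
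\begin{equation}\label{DPP}
\V(\bar y(\tau))-\V(y_0)+\frac12\int_0^\tau\big(\norm{\bar y}_Y^2+\alpha\norm{\bar u}_\cU^2\big)dt=0 .
\end{equation}
Now suppose that in addition $y_0\in\cD(\A)$.

\medskip\noindent\underline{Step 1:} We show that $f(y_0)\in Y$. We may assume $f\not\equiv0$, and it suffices to show that $y_0\in L^{2+8/d}(\Omega)$. For $d\le4$ this space contains $V$. For $d\ge5$ we write $y_0=\int_0^\infty e^{(\A-\rho)t}(\rho-\A)y_0\,dt$. By (A4) the integrand has norm at most $Ce^{-t}t^{-d/(d+4)}\norm{(\rho-\A)y_0}_Y$ in $L^{2+8/d}(\Omega)$, which is integrable.

\medskip\noindent\underline{Step 2:} We show that $\bar y$ has a weak right derivative at $t=0$. In this step constants may depend on $y_0$, which we also regard as a function constant in time. The function $g=\A y_0+f(y_0)+B\bar u$ is continuous with values in $Y$, and $z=\bar y-y_0$ satisfies
\begin{equation}\label{zeq}
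z_t=\A z+f(\bar y)-f(y_0)+g,\qquad z(0)=0 .
\end{equation}
As $\tau\to0$, both $\bar y^\tau$ and $y_0^\tau$ tend to zero in $E$. By Lemma \ref{lem:F}, $\norm{\F(\bar y^\tau)-\F(y_0^\tau)}_{E^*}\le o(1)\norm{z^\tau}_E$. For $m(\tau)=\sup_{t\le\tau}\norm{z(t)}_Y+\norm{z^\tau}_E$, the energy identity and \eqref{GN} therefore give
\[
m(\tau)^2\le o(1)\,m(\tau)^2+C\tau\,m(\tau).
\]
Hence $m(\tau)=O(\tau)$. Testing \eqref{zeq} with $\phi\in V$ we find
\[
\Big|(z(\tau),\phi)_Y-\int_0^\tau(g,\phi)_Y\,dt\Big|\le Cm(\tau)\norm{\phi^\tau}_E=o(\tau).
\]
So $z(\tau)/\tau$ is bounded in $Y$ and converges weakly to $g(0)$.

\medskip\noindent\underline{Step 3:} By Fr\'echet differentiability, $\V(\bar y(\tau))-\V(y_0)=(\V'(y_0),z(\tau))_Y+o(\tau)$. We divide \eqref{DPP} by $\tau$ and let $\tau\to0$. This gives
\[
(\V'(y_0),\A y_0+f(y_0)+B\bar u(0))_Y+\frac12\norm{y_0}_Y^2+\frac\alpha2\norm{\bar u(0)}_\cU^2=0 .
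\]
By \eqref{feedback} the minimum in \eqref{HJB} is attained at $\bar u(0)$, and the proof is complete. \qed

\section{Proof of Theorem \ref{thm:sharp}: sharpness.}\label{sec6}

We work in the setting of Theorem \ref{thm:sharp}, with $\Lambda=\sup|f'|$ and $\lambda=\lambda_1-\Lambda>0$. The state equation has a unique solution in $W_\infty$ for all $y_0\in Y$ and $u\in U$. Two solutions satisfy
\begin{equation}\label{contr}
\norm{y_1(t)-y_2(t)}_Y\le e^{-\lambda t}\norm{y_1(0)-y_2(0)}_Y+\norm b_Y\int_0^te^{-\lambda(t-s)}|u_1-u_2|\,ds .
\end{equation}
In particular $\V$ is finite everywhere. Reflecting the state and replacing $u$ by $-u$ preserves the state equation, the constraint and the cost. Hence $\V$ is invariant under reflection.

\subsection{A necessary condition for differentiability.}

Let $\mathcal E$ be the set of even functions in $C_c^\infty(\Omega)$. For $y_0\in\mathcal E$ we denote by $y$ the uncontrolled state, and by $p$ the unique solution in $W$ of $-p_t=\Delta p+f'(y)p+y$. Both are even and independent of $b$. Since $B^*p=0$, the triple $(y,0,p)$ is stationary. Identity \eqref{expand} remains valid for it, because $f'$ is bounded.

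\begin{lemma}\label{lem:zero}
If $\V$ is Fr\'echet differentiable at every point of $B_Y(\delta)$, then $u=0$ is optimal for all $y_0\in\mathcal E\cap B_Y(\delta)$.
\end{lemma}

\begin{proof}
By \eqref{contr}, $y(t)$ stays in $B_Y(\delta)$, and $\norm{y(t+\tau)-y(t)}_Y\le\norm{y(\tau)-y_0}_Y=O(\tau)$. Fix $t\ge0$. For $\tau>0$ let $(\tilde y,\tilde u)$ be feasible for $y(t)$ with $J(\tilde y,\tilde u)\le\V(y(t))+\tau^2$. Then $\norm{\tilde y(s)-y(t+s)}_Y\le s\norm b_Y$, and by Duhamel's formula
\[
\tilde y(\tau)-y(t+\tau)=\int_0^\tau e^{(\tau-s)\Delta}b\,\tilde u(s)\,ds+O(\tau^2)\quad\text{in }Y.
\]
The integral is odd, whereas $\V'(y(t))$ is even. Both $\tilde y(\tau)$ and $y(t+\tau)$ lie within $O(\tau)$ of $y(t)$. So differentiability at $y(t)$ gives $\V(\tilde y(\tau))=\V(y(t+\tau))+o(\tau)$. It follows that
\[
\V(y(t))+\tau^2\ge\frac12\int_0^\tau\norm{\tilde y}_Y^2\,ds+\V(\tilde y(\tau))=\frac12\int_t^{t+\tau}\norm y_Y^2\,ds+\V(y(t+\tau))+o(\tau).
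\]
The continuous function $t\mapsto\V(y(t))+\frac12\int_0^t\norm y_Y^2\,ds$ thus has a nonpositive upper right Dini derivative everywhere, and so it is nonincreasing. Since $\V\ge0$, we conclude that $\V(y_0)\ge J(y,0)$.
\end{proof}

For $g\in L^2(Q)$ let $v[g]$ be the solution of
\begin{equation}\label{lin}
v_t=\Delta v+f'(y)v+g,\qquad v(0)=0 .
\end{equation}
Let $w\in C_c^\infty([0,\infty))$, and let $y+\eps z_\eps$ be the state for the control $\eps w$, which is admissible for small $\eps>0$. Then $z_\eps$ solves \eqref{lin} with $g=wb$ and with $f'(y)$ replaced by $a_\eps=\int_0^1f'(y+s\eps z_\eps)\,ds$. By \eqref{contr}, $\eps z_\eps\to0$ in $L^2(Q)$. Dominated convergence then gives $\norm{z_\eps-v[wb]}_2\le C\norm{(a_\eps-f'(y))v[wb]}_2\to0$. If $u=0$ is optimal for $y_0$, then \eqref{expand} implies
\begin{equation}\label{SON0}
0\le\norm{z_\eps}_2^2+\alpha\norm w_U^2+\frac2{\eps^2}\int_QpR(y,\eps z_\eps).
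\end{equation}

We shall contradict this inequality by means of pointwise bounds. For $|a|\le\Lambda$ let $\Phi_a(t,\tau)$ be the evolution operator of $\partial_t-\Delta-a$ with Dirichlet conditions. By the comparison principle,
\begin{equation}\label{comp}
e^{-\Lambda(t-\tau)}e^{(t-\tau)\Delta}g\le\Phi_a(t,\tau)g\le e^{\Lambda(t-\tau)}e^{(t-\tau)\Delta}g\quad\text{for }g\ge0,
\end{equation}
and the same holds for $\Phi_a(t,\tau)^*$. With $a=\int_0^1f'(sy)\,ds$ we have $y(t)=\Phi_a(t,0)y_0$ and $p=\Pi y_0$, where the linear operator $\Pi$ is given by
\[
\Pi g(t)=\int_t^\infty\Phi_{f'(y)}(\tau,t)^*\,\Phi_a(\tau,0)g\,d\tau .
\]
Using \eqref{comp} and substituting $s=2\tau-t$ we find
\begin{equation}\label{Pi}
\frac12\int_t^\infty e^{-\Lambda s}e^{s\Delta}g\,ds\le\Pi g(t)\le\frac12\int_t^\infty e^{\Lambda s}e^{s\Delta}g\,ds\quad\text{for }g\ge0 .
\end{equation}
Recall that the Dirichlet heat kernel is positive, increases with the domain, lies below the Gaussian kernel, and is at most $Ce^{-\lambda_1t}$ for $t\ge1$. In particular \eqref{Pi} shows that $p\in L^\infty(Q)$ and $\norm p_2\le C\norm{y_0}_Y$. If $f''$ is bounded and continuous, we can thus let $\eps\to0$ in \eqref{SON0} and obtain
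\begin{equation}\label{SON}
\cQ_{y_0}(wb)\ge-\alpha\norm w_U^2,\qquad\text{where }\ \cQ_{y_0}(g)=\int_Q\big(1+pf''(y)\big)v[g]^2 .
\end{equation}
Here $\cQ_{y_0}$ is a continuous quadratic form on $L^2(Q)$.

\subsection{Concentrating initial data.}

In this subsection $d\ge9$, and $f''$ is bounded and continuous. The substitution $(y,u)\mapsto(-y,-u)$ replaces $f(s)$ by $-f(-s)$. Since $f''\not\equiv0$, we may therefore assume that for some $s_0\in\BR$ and $\beta>0$
\[
f''\le-\beta\quad\text{on }[s_0-3\beta,s_0+3\beta].
\]
Let $D_r=\{|x|<r\}$ and $Q_r=D_r\times(0,r^2)$. Fix radial functions $\chi,\psi\in C_c^\infty(D_3)$ with values in $[0,1]$, such that $\chi=1$ and $\psi=0$ on $D_2$, and $\psi\not\equiv0$. Write $\chi_r=\chi(\cdot/r)$ and $\psi_r=\psi(\cdot/r)$. For fixed $\kappa\in(0,1)$ and small $r>0$ we set
\[
y_0^r=s_0\chi_r+r^{\kappa-d/2}\psi_r,\qquad r_1=r^{1+\kappa},\qquad r_2=r^{1+2\kappa},\qquad M_r=r^{\kappa+2-d/2}.
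\]
Then $y_0^r\in\mathcal E$, $\norm{y_0^r}_Y\to0$ and $M_r\to\infty$ as $r\to0$. The second term of $y_0^r$ makes the adjoint state large near $x=0$, where for a short time the state is still close to $s_0$. Constants below are independent of $r$.

Put $H_r(x,t)=r^d(r+|x|+\sqrt t)^{-d}$. If $|g|\le1$ and $g$ vanishes outside $D_{3r}$, then
\begin{equation}\label{H}
e^{\Lambda t}\big(e^{t\Delta}|g|\big)(x)\le CH_r(x,t)\quad\text{in }Q .
\end{equation}
For $|x|+\sqrt t\le6r$ this follows from the maximum principle. Otherwise we use that the kernel of $e^{\Lambda t}e^{t\Delta}$ is at most $C(|x-x'|+\sqrt t)^{-d}$ for all $t>0$. Integration gives
\begin{equation}\label{Hint}
\int_0^\infty H_r\,dt\le Cr^2,\qquad\int_QH_{r_2}^2\le Cr_2^{d+2},\qquad\int_{Q\setminus Q_{r_1}}H_{r_2}^2\le Cr_2^{d+2}\Big(\frac{r_2}{r_1}\Big)^{d-2}.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $y$ and $p$ correspond to $y_0^r$. For small $r$,
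\[
|y-s_0|\le\beta\ \text{ in }Q_{r_1},\qquad|p|\le CM_r\ \text{ in }Q,\qquad p\ge cM_r\ \text{ in }Q_r .
\]
\end{lemma}

\begin{proof}
By \eqref{comp},
\[
|y(t)-s_0\chi_r|\le|s_0|\,|e^{t\Delta}\chi_r-\chi_r|+|s_0|(e^{\Lambda t}-1)+r^{\kappa-d/2}e^{\Lambda t}e^{t\Delta}\psi_r .
\]
In $Q_{r_1}$ we have $\chi_r=1$ and $|e^{t\Delta}\chi_r-\chi_r|\le t\sup|\Delta\chi_r|\le Cr^{2\kappa}$. The support of $\psi_r$ has distance at least $r$ from $D_{r_1}$, and so $e^{t\Delta}\psi_r\le C\exp(-r^{-2\kappa}/8)$ in $Q_{r_1}$. This proves the first claim.

By \eqref{Pi}, \eqref{H} and \eqref{Hint}, both $\Pi\chi_r$ and $\Pi\psi_r$ take values in $[0,Cr^2]$. Comparison with the Dirichlet problem on $D_{4r}$ and scaling show that $e^{s\Delta}\psi_r\ge c$ on $D_r$ for $r^2\le s\le2r^2$. Hence $\Pi\psi_r\ge cr^2$ in $Q_r$. The remaining claims follow from $p=s_0\Pi\chi_r+r^{\kappa-d/2}\Pi\psi_r$.
\end{proof}

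\begin{clr}\label{clr:neg}
Let $v$ and $\phi$ be functions on $Q$, depending on $r$, such that
\[
|v|\le CH_{r_2},\qquad\int_{Q_{r_2}}v^2\ge c\,r_2^{d+2},\qquad|\phi|\le C,\qquad\phi\le-\beta\ \text{ in }Q_{r_1}.
\]
Then there is $c'>0$ such that $\int_Q(1+p\phi)v^2\le-c'M_rr_2^{d+2}$ for small $r$.
\end{clr}

\begin{proof}
We split $\int_Qp\phi v^2$ into the parts over $Q_{r_1}$ and its complement. By Lemma \ref{lem:conc} and \eqref{Hint},
\[
\int_Q(1+p\phi)v^2\le r_2^{d+2}\big(C-cM_r+CM_rr^{\kappa(d-2)}\big),
\]
and $M_r\to\infty$.
\end{proof}

\subsection{Completion of the proof.}

\noindent\textit{Proof of (i).} \underline{Step 1: (Concentrating actuators).} Take nonzero functions $\zeta_1\in C_c^\infty(D_1)$ and $\zeta_2\in C_c^\infty(0,1)$, with $\zeta_1$ odd and $\norm{\zeta_1}_{L^\sigma}=1$. Put
\[
b_r(x)=r_2^{-d/\sigma}\zeta_1(x/r_2),\qquad w_r(t)=r_2^{d/\sigma-2}\zeta_2(t/r_2^2).
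\]
Then $\norm{b_r}_{L^\sigma(\Omega)}=1$ and $\norm{w_r}_U^2=Cr_2^{2d/\sigma-2}$. Moreover $w_rb_r=r_2^{-2}\zeta$, where $\zeta(x,t)=\zeta_1(x/r_2)\zeta_2(t/r_2^2)$. Let $v=v[w_rb_r]$. Duhamel's formula, \eqref{comp} and \eqref{H} give
\[
|v(x,t)|\le Cr_2^{-2}\int_0^{\min\{t,r_2^2\}}H_{r_2}(x,t-\tau)\,d\tau\le CH_{r_2}(x,t).
\]
Testing \eqref{lin} with $\zeta$ we obtain
\[
c\,r_2^d=r_2^{-2}\int_Q\zeta^2=-\int_Qv\,(\zeta_t+\Delta\zeta+f'(y)\zeta)\le Cr_2^{\frac{d-2}2}\norm v_{L^2(Q_{r_2})} .
\]
So Corollary \ref{clr:neg} applies with $\phi=f''(y)$, and
\[
\frac{\cQ_{y_0^r}(w_rb_r)}{\norm{w_r}_U^2}\le-c\,r^{e(\kappa)},\qquad e(\kappa)=\kappa+2-\frac d2+(1+2\kappa)\Big(d+4-\frac{2d}\sigma\Big).
\]
We have $e(0)=\frac{d+12}2-\frac{2d}\sigma<0$, because $\sigma<\sigma_d$. We fix $\kappa$ with $e(\kappa)<0$. Then the quotient tends to $-\infty$ as $r\to0$.

\medskip\noindent\underline{Step 2: (A fixed actuator).} Let $Z$ be the Banach space of odd functions in $L^\sigma(\Omega)$. Let $Z_n$ be the set of those $b\in Z$ for which \eqref{SON} holds for all $y_0\in\mathcal E\cap B_Y(1/n)$ and all $w\in C_c^\infty([0,\infty))$. This set is closed. If $\V$ is differentiable on a neighborhood of $0$, then $b\in\bigcup_nZ_n$ by Lemma \ref{lem:zero}. By Baire's theorem it remains to show that $Z_n$ has empty interior.

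Otherwise, by density, $Z_n$ has an interior point $b_0\in L^\infty(\Omega)$. Then $b_0\pm\eps b_r\in Z_n$ for some $\eps>0$ and all small $r$. By \eqref{comp}, $v_0=v[w_rb_0]$ satisfies
\[
\norm{v_0(t)}_{L^\infty(\Omega)}\le C\int_0^te^{-\lambda(t-s)}|w_r(s)|\,ds.
\]
Young's inequality yields $\cQ_{y_0^r}(w_rb_0)\le\norm{v_0}_2^2+C\norm p_2\norm{v_0}_4^2\le C\norm{w_r}_U^2$. We add the inequalities \eqref{SON} for $b_0+\eps b_r$ and $b_0-\eps b_r$. For small $r$ this gives
\[
\eps^2\cQ_{y_0^r}(w_rb_r)\ge-\alpha\norm{w_r}_U^2-\cQ_{y_0^r}(w_rb_0)\ge-C\norm{w_r}_U^2,
\]
in contradiction to Step 1.

\medskip\noindent\textit{Proof of (ii).} Theorem \ref{thm:main} applies. By uniqueness and symmetry, the optimal control vanishes for small even data. Let $h=\beta\chi_{r_2}$, and let $y$ and $y+v$ be the uncontrolled states for $y_0^r$ and $y_0^r+h$. By \eqref{expand},
\[
\V(y_0^r+h)-\V(y_0^r)-(\V'(y_0^r),h)_Y=\frac12\int_Q(1+p\phi)v^2,\qquad\phi=2\int_0^1(1-s)f''(y+sv)\,ds .
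\]
We have $v(t)=\Phi_a(t,0)h$ for some $a$ with $|a|\le\Lambda$. Hence $0\le v\le CH_{r_2}$ in $Q$, and $v\le2\beta$ in $Q_{r_1}$. Comparison with the Dirichlet problem on $D_{4r_2}$ and scaling give $v\ge c$ in $Q_{r_2}$. By Lemma \ref{lem:conc}, $\phi\le-\beta$ in $Q_{r_1}$, and so Corollary \ref{clr:neg} applies. If $\V'$ is H\"older continuous near $0$ with exponent $\theta'$, it follows that for small $r$
\[
c\,M_rr_2^{d+2}\le\norm h_Y^{1+\theta'}=Cr_2^{(1+\theta')d/2}.
\]
Therefore $\kappa+2-\frac d2+(1+2\kappa)(d+2)\ge(1+2\kappa)(1+\theta')\frac d2$. Letting $\kappa\to0$ we obtain $\theta'\le8/d$.

\medskip\noindent\textit{Proof of (iii).} Suppose that $\V$ is differentiable on $B_Y(\delta)$. Choose a ball $D$ with $\overline D\subset\Omega\setminus\{0\}$ on which $b$ does not vanish identically. Fix a nonzero $y_0\in\mathcal E\cap B_Y(\delta)$ with $y_0\le0$ and with support disjoint from $\overline D$. Constants may now depend on $y_0$. By \eqref{comp} and \eqref{Pi} we have $y<0$ and $p<0$ in $Q$, and
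\[
p\le-c,\qquad|y|\le Ce^{-c/t}\qquad\text{in }D\times(0,1).
\]
Take $w\in C_c^\infty([0,\infty))$ with $w(0)=1$, and let $v=v[wb]$. Then $v(t)/t\to b$ in $Y$ as $t\to0$, so that $\int_Dv(t)^2\ge ct^2$ for small $t$. Since $f$ is convex, $R\ge0$. We apply Fatou's lemma along a sequence for which $z_\eps\to v$ a.e. For small $\tau>0$ it gives
\[
\liminf\frac2{\eps^2}\int_Q|p|R(y,\eps z_\eps)\ge c\int_0^\tau\!\!\int_D|y|^{m-2}v^2\ge c\int_0^\tau e^{c/t}t^2\,dt=\infty .
\]
So the right hand side of \eqref{SON0} tends to $-\infty$. This contradicts Lemma \ref{lem:zero}. \qed

\begin{rmk}
For $d\le8$ the class $C^{1,1}$ in Theorem \ref{thm:main} cannot be replaced by $C^2$. Take $f=0$, $\A=\Delta$, $\cU_{ad}=[0,\infty)\subset\BR$, and $Bu=u\phi_1$ with the first eigenfunction $\phi_1$. By homogeneity, $\V(s\phi_1)=c_\pm s^2$ for $\pm s\ge0$. The control $u=0$ is optimal for $s>0$, but it violates \eqref{VI} for $s<0$. Hence $c_-<c_+$.
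\end{rmk}

\begin{rmk}
The exponent $1+4/d$ is the classical limit for solvability in $L^2(\Omega)$, see \cite{We}, and bounded controls do not change this. Let $0\in\Omega$, $\A=\Delta$, $\cU_{ad}$ bounded, and $f(s)=(1+s^2)^{m/2}-1$ with $m>1+4/d$. Following the standard test function argument, let $k\ge\frac{2m}{m-1}$ be an integer and $a(t)=\int_\Omega y(t)\chi_r^k/\int_\Omega\chi_r^k$. The inequalities of H\"older, Young and Jensen give
\[
a'\ge\tfrac12|a|^m-C\big(r^{-\frac{2m}{m-1}}+r^{-\frac d2}\big).
\]
For $y_0=r^{\kappa-d/2}\chi_r$, with $\kappa$ and then $r$ small, the first term dominates and $a$ blows up for every admissible control. So $\V=\infty$ at points arbitrarily close to the origin.
\end{rmk}

\section{Some Applications.}\label{sec7}

Let $\A$ be a uniformly elliptic operator in divergence form with real, bounded, measurable coefficients and Dirichlet conditions. We include the linear part of the reaction term in $\A$. Then (A1) and (A4) hold. We assume (A2) throughout, and all statements refer to a neighborhood of the origin in $L^2(\Omega)$.

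\subsection{Fisher's equation.}

Here $\A=\Delta+1$ and $f(s)=-s^2$, so (A3) holds for $d\le4$. These are the dimensions treated in \cite{KP1}. Theorem \ref{thm:main} adds that the global minimizer is unique and that the global value function is $C^{1,1}$. It also covers pointwise box constraints on distributed controls.

\subsection{Nonlinearities with bounded first and second derivatives.}

If $f'$ and $f''$ are bounded, then $|f'(s_1)-f'(s_2)|\le C\min\{|s_1-s_2|,1\}$, and (A3) holds in every dimension. Examples are $\sin s-s$ and $s^2/(1+s^2)$. On the infinite horizon, such functions were treated in \cite{KP1} for $d\le2$. Theorems \ref{thm:main} and \ref{thm:sharp} give the following picture, in which the exponents $8/d$ and $4d/(d+12)$ are optimal.
\begin{center}
\begin{tabular}{lll}
\hline
dimension & $B$ bounded with values in & regularity of $\V$\\
\hline
$1\le d\le8$ & $L^2(\Omega)$ & $C^{1,1}$\\
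$9\le d\le12$ & $L^2(\Omega)$ & $C^{1,8/d}$\\
$d\ge13$ & $L^{4d/(d+12)}(\Omega)$ & $C^{1,8/d}$\\
\hline
\end{tabular}
\end{center}
In particular, finitely many actuators in $L^4(\Omega)$ satisfy (A5) in every dimension.

\subsection{Cubic and quintic nonlinearities.}

A polynomial with $f(0)=f'(0)=0$ satisfies (A3) if its degree is at most five for $d=1$, or at most three for $d=2$. No sign condition is needed. For $d=3$ one can take $f(s)=\pm|s|^{4/3}s$. In these cases $\V$ is of class $C^{1,1}$, the feedback law \eqref{feedback} is Lipschitz continuous, and \eqref{HJB} holds. This includes the Schl\"ogl and Allen-Cahn equations in the plane. In \cite{KP1} the cubic term was treated for $d=1$, with initial data in $H^1_0(\Omega)$.

\begin{thebibliography}{99}

\bibitem{ADH} A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for semilinear optimal control problems, \emph{Comput. Optim. Appl.} 65 (2016); arXiv:1503.07086.

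\bibitem{BKP1} T. Breiten, K. Kunisch, L. Pfeiffer, Infinite-horizon bilinear optimal control problems: sensitivity analysis and polynomial feedback laws, \emph{SIAM J. Control Optim.} 56 (2018).

\bibitem{BKP2} T. Breiten, K. Kunisch, L. Pfeiffer, Feedback stabilization of the two-dimensional Navier-Stokes equations by value function approximation, \emph{Appl. Math. Optim.} 80 (2019).

\bibitem{CS} P. Cannarsa, C. Sinestrari, \emph{Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

\bibitem{CKT} E. Casas, K. Kunisch, F. Tr\"oltzsch, On the value function for optimal control of semilinear parabolic equations, preprint.

\bibitem{CV} V. V. Chepyzhov, M. I. Vishik, \emph{Attractors for Equations of Mathematical Physics}, American Mathematical Society, 2002.

\bibitem{CH} C. Christof, D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.

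\bibitem{DJV} A. Dom\'inguez Corella, N. Jork, S. Volkwein, Differentiability of the value function in control-constrained parabolic problems, arXiv:2412.20310.

\bibitem{KP1} K. Kunisch, B. Priyasad, Continuous differentiability of the value function of semilinear parabolic infinite time horizon optimal control problems on $L^2(\Omega)$ under control constraints, arXiv:2108.12888.

\bibitem{KP2} K. Kunisch, B. Priyasad, Differentiability of the value function on $H^1(\Omega)$ of semilinear parabolic infinite time horizon optimal control problems under control constraints, arXiv:2311.15374.

\bibitem{Ou} E. M. Ouhabaz, \emph{Analysis of Heat Equations on Domains}, Princeton University Press, 2005.

\bibitem{Pi} D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.

\bibitem{Tr} R. Triggiani, On the stabilizability problem in Banach space, \emph{J. Math. Anal. Appl.} 52 (1975), 383--403.

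\bibitem{We} F. B. Weissler, Local existence and nonexistence for semilinear parabolic equations in $L^p$, \emph{Indiana Univ. Math. J.} 29 (1980), 79--102.

\bibitem{ZK} J. Zowe, S. Kurcyusz, Regularity and stability for the mathematical programming problem in Banach spaces, \emph{Appl. Math. Optim.} 5 (1979), 49--62.

\end{thebibliography}

\end{document}
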